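# A Sharp Threshold for Balanced Growth in a Class of Nonconcave Infinite Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-run behaviour of optimal trajectories in a nonconcave model of innovation dynamics with logarithmic utility. A fixed number of researchers is allocated among $n$ sectors, which are linked by a strongly connected network of knowledge spillovers. Let $\alpha$ be the elasticity of innovation with respect to research labour, and let $\ell$ be the length of the longest simple cycle of the network. We consider homogeneous technologies satisfying a complementarity condition, which in the CES case means that the elasticity of substitution is at most $1/2$. For this class we prove that the critical value of $\alpha$ is $\sin^2(\pi/\ell)$.

Below this value, for every technology of the class and every sufficiently small discount rate, all optimal trajectories converge exponentially to one ray of balanced growth. Above it, there is an open set of CES technologies on the same network for which, at small discount rates, no optimal trajectory converges to any ray. The convergence theorem extends, with a smaller constant, to every elasticity of substitution below $1$. The proof rests on a sharp inequality on the discrete circle, which also confirms a conjecture of Bristiel and Caputo on the entropy constant of cycles.

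## Contents

1. Statement of the problem
2. Construction of a storage function and auxiliary results
3. The main result

## 1. Statement of the problem

The subject of this paper is the optimal control problem $(P)$:

$$\dot x^i=(x^i)^{1-\alpha}F_i(x)^{\alpha}u^i,\qquad u\in U=\Big\{u\ge 0:\ \sum_{i=1}^n (u^i)^{1/\alpha}\le 1\Big\};\tag{1}$$

$$x(0)=x_0;\tag{2}$$

$$J(x,u)=\int_0^\infty e^{-\rho t}\Big(\sum_{i=1}^n\gamma_i\ln x^i+g(u)\Big)dt\to\max .\tag{3}$$

Here $n\ge2$, $0<\alpha\le1$, $\rho>0$, $\gamma_i>0$ and $x_0>0$. Vector inequalities are coordinatewise, and controls are measurable functions with values in $U$. The function $g$ is concave and continuous on $U$, and has a $C^2$ extension near each point of $U$ with positive coordinates.

The coordinate $x^i$ is the stock of knowledge in sector $i$, and $s_i=(u^i)^{1/\alpha}$ is the share of researchers working there. Their productivity $F_i(x)$ depends on the knowledge of other sectors. Thus (1) says that new knowledge is produced from own knowledge and effective research labour:
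$$\dot x^i=(x^i)^{1-\alpha}\big(s_iF_i(x)\big)^\alpha .$$

Under the assumptions below, $(P)$ belongs to the class of monotone growth problems introduced by Aseev, Kryazhimskii and Tarasyev [2]. They proved existence of optimal controls and a normal form maximum principle with conditions at infinity. This theory was developed further in [1], [3]. In applications such conditions serve to select the extremal which tends to a *balanced path* $e^{\mu t}\hat x$. But (1) has increasing returns to knowledge and labour together, so $(P)$ is in general not concave. Necessary conditions alone do not show that this extremal is the right one. Our aim is to find out when optimal trajectories really do tend to balanced growth.

For strictly concave problems with small discount rates, convergence is the content of the classical turnpike theorems [8], [17], [18]. Without concavity it can be derived from strict dissipativity, that is, from the existence of a suitable storage function [11], [13]. In those results dissipativity is a hypothesis. Liu and Ma [16] solved the allocation problem on an innovation network for a special log-linear law of motion. For positive linear systems, constant controls give the highest growth rate in dimension two but need not do so in dimension three [7], [10]. A local test against periodic perturbations is given in [7], in the spirit of [4].

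We shall use the following assumptions.

**(A1)** The functions $F_i$ are positive, of class $C^2$ and homogeneous of degree one on $\{x>0\}$. There is a strongly connected directed graph $G$ on $\{1,\dots,n\}$, possibly with loops, such that $\partial F_i/\partial x^j>0$ if $(i,j)\in G$, and $\partial F_i/\partial x^j\equiv0$ otherwise.

**(A2)** For some $\kappa\in(0,1]$ the functions $\tau\mapsto F_i(\tau_1^{-1/\kappa},\dots,\tau_n^{-1/\kappa})^{-\kappa}$ are convex on $\{\tau>0\}$.

Assumption (A2) expresses complementarity of the knowledge stocks. The CES functions

$$F_i(x)=\Big(\sum_{j:\,(i,j)\in G}c_{ij}(x^j)^{-\theta}\Big)^{-1/\theta},\qquad c_{ij}>0,\quad\theta>0,\tag{4}$$

have elasticity of substitution $1/(1+\theta)$ and satisfy (A2) with $\kappa=\min\{1,\theta\}$. For $\theta=1$, a project in sector $i$ consists of tasks, and task $j$ takes time $c_{ij}/x^j$.

Let $\ell$ be the length of the longest simple cycle in $G$. We show that for $\kappa=1$ and small $\rho$ the turnpike property holds for all technologies on $G$ if $\alpha<\sin^2(\pi/\ell)$, and fails for some of them if $\alpha>\sin^2(\pi/\ell)$. For $\kappa<1$ we obtain the sufficient condition $\alpha<\kappa\sin^2(\pi/\ell)$. We do not know whether the factor $\kappa$ is needed, and the Cobb–Douglas limit $\kappa\to0$ is not covered.

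The angle $\pi/\ell$ is familiar from the location of eigenvalues of nonnegative matrices [9], [14], and it enters the second variation of $(P)$ for the same reason. The main work is to prove that oscillations of large amplitude do not lower this threshold. We do so by constructing an explicit global storage function, one cycle of $G$ at a time.

## 2. Construction of a storage function and auxiliary results

Throughout, (A1) and (A2) are in force. We write
$$p=1/\alpha,\qquad \beta=\alpha/\kappa,\qquad \mathbf 1=(1,\dots,1),\qquad \operatorname{osc}y=\max_iy^i-\min_iy^i .$$

Put $A(x)=\sum_ix^i/F_i(x)$. A path $e^{\mu t}\hat x$ with $\mu\ge0$ solves (1) for some control if and only if $\mu^pA(\hat x)\le1$.

Let $\Omega_{ij}=\partial\ln F_i/\partial\ln x^j$. The functions in (A2) are convex and homogeneous of degree one, so they lie above their linear tangents. This gives

$$\Big(\frac{F_i(\hat x)}{F_i(x)}\Big)^{\kappa}\ge\sum_j\Omega_{ij}(\hat x)\Big(\frac{\hat x^j}{x^j}\Big)^{\kappa}\qquad\text{for all }x,\hat x>0.\tag{5}$$

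In particular $A(x)\ge \mathrm{const}\cdot x^i/x^j$ for $(i,j)\in G$. Since $G$ is strongly connected, $A$ attains its minimum at some $\bar x>0$. The highest rate of balanced growth is
$$\lambda=A(\bar x)^{-\alpha}.$$

We pass to the time variable $\alpha\lambda t$ and set
$$y^i=\alpha\ln\frac{x^i}{\bar x^i},\qquad a_i(y)=\frac{x^i}{F_i(x)A(\bar x)},\qquad \bar s_i=a_i(0),\qquad b_{ij}=\bar s_i\Omega_{ij}(\bar x).$$
After multiplying $\rho$, $\gamma$ and $g$ by fixed positive constants, $(P)$ becomes

$$\dot y^i=u^ia_i(y)^{-\alpha},\qquad \int_0^\infty e^{-\rho t}\big(\langle\gamma,y\rangle+g(u)\big)dt\to\max,\qquad \sum_i\gamma_i=1.\tag{6}$$

All proofs are carried out for (6). The functions $a_i$ are invariant under shifts along $\mathbf 1$, and $\sum_ia_i(y)\ge\sum_i\bar s_i=1$. The control $\bar u^i=\bar s_i^{\,\alpha}$ generates the best balanced path $y=t\mathbf 1$. A locally Lipschitz curve $y$ is a trajectory if and only if $\dot y\ge0$ and $L(y,\dot y)\le1$ almost everywhere, where
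$$L(y,v)=\sum_ia_i(y)(v^i)^p .$$

In the variables $z^i=e^{y^i}$, the right-hand side of (6) is linear in $u$, nonnegative, nondecreasing in $z$ and of linear growth. It is positive for $u=\bar u$. So the hypotheses of Theorems 1 and 2 of [2] hold, and these theorems give two facts:

- An optimal control exists for every initial state.
- Every optimal pair satisfies the adjoint system and the maximum condition in normal form, with an adjoint function $\psi\ge0$ along which the maximized Hamiltonian tends to $0$ as $t\to\infty$.

**Lemma 1.** *The numbers $b_{ij}$ are positive exactly on the edges of $G$, and $\sum_jb_{ij}=\sum_jb_{ji}=\bar s_i$. For all $y$ and all $v\ge0$,*

$$L(y,v)^\kappa\ge L_0(y,v):=\sum_{i,j}b_{ij}\big(v^ie^{y^i-y^j}\big)^{1/\beta}.\tag{7}$$

*The minimizer $\bar x$ is unique up to a positive factor.*

**Proof.** The row sums equal $\bar s_i$ by Euler's identity, and the column sums equal $\bar s_i$ because $\nabla A(\bar x)=0$. Inequality (5) at $\hat x=\bar x$ reads
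$$(a_i/\bar s_i)^\kappa\ge\sum_j\Omega_{ij}(\bar x)e^{(y^i-y^j)/\beta}.$$
By concavity of $t^\kappa$ we have $L^\kappa\ge\sum_i\bar s_i(a_i/\bar s_i)^\kappa(v^i)^{1/\beta}$, and (7) follows. Finally $\sum b_{ij}(y^i-y^j)=0$, so Jensen's inequality gives $L_0(y,\mathbf 1)>1$ unless $\operatorname{osc}y=0$. ∎

Thus $(b_{ij})$ is a circulation of total mass one, and it can be decomposed into cycles. The next two results are the inequalities needed for a single cycle. For functions on $\mathbb Z_k$ we write $\mathbf E$ for the arithmetic mean over $i\in\mathbb Z_k$, and $\|f\|_r=(\mathbf E|f_i|^r)^{1/r}$.

**Theorem 1.** *Let $k\ge4$ and $r=1+\cos(2\pi/k)$. Every nonnegative function $f$ on $\mathbb Z_k$ satisfies*

$$\mathbf E\,f_if_{i+1}\le\|f\|_r^2.\tag{8}$$

The idea of comparing with a cubic polynomial and then estimating the third moment by Fourier analysis comes from the work of Frank and Ivanisvili [12] on the logarithmic Sobolev inequality. We combine it with a reduction to two-point distributions.

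**Proof.** For $k=4$ we have $r=1$, and (8) is the inequality $4(f_1+f_3)(f_2+f_4)\le(\sum f_i)^2$.

Let $k\ge5$ and $c=r-1\in(0,1)$. We may assume that $f$ is positive and nonconstant. Put
$$m=\mathbf Ef,\qquad h=f-m,\qquad \sigma^2=\mathbf Eh^2,\qquad s=\mathbf Eh^3/\sigma^2 .$$
We first prove that

$$\|f\|_r^2\ge m^2+c\sigma^2-\frac{c(1-c)}{6}s^2.\tag{9}$$

Let $h_-<0<h_+$ be the roots of $t^2-st-\sigma^2$. Let $X$ be the random variable with values $m+h_\pm$ and mean $m$. It has the same first three moments as $f$. Hence $\mathbf E(h-h_-)(h-h_+)^2=0$, which forces $h_-\ge\min h$, so $X>0$.

The fourth derivative of $t^r$ is positive for $t>0$. Therefore the cubic polynomial tangent to $t^r$ at both values of $X$ lies below $t^r$ on $(0,\infty)$. Taking expectations gives $\mathbf Ef^r\ge\mathbb EX^r$.

Suppose that $X$ takes its two values with probabilities $a$ and $a'=1-a$. The inequality of Latała and Oleszkiewicz [15, Remark 2] states that
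$$\mathbb EX^2-(\mathbb EX^r)^{2/r}\le\frac{a^{1-2/r}-a'^{\,1-2/r}}{a^{-2/r}-a'^{\,-2/r}}\,(h_+-h_-)^2,$$
the case $a=a'$ being understood as a limit. Write $a/a'=e^{r\tau}$ with $\tau\ge0$. Since $\sigma^2=aa'(h_+-h_-)^2$, the inequality becomes
$$(\mathbb EX^r)^{2/r}\ge m^2+\frac{\sinh c\tau}{\sinh\tau}\,\sigma^2 .$$
Comparing power series, with $1-c^{2j}\le j(1-c^2)$, we find
$$c\sinh\tau-\sinh c\tau\le\tfrac16c(1-c^2)\tau^2\sinh\tau .$$
Moreover $s^2=4\sigma^2\sinh^2(r\tau/2)\ge(1+c)^2\tau^2\sigma^2$. These three relations give (9).

Now put $\varphi=\pi/k$ and write $h=v+w$, where $v$ contains the Fourier modes $\pm1$. By Parseval's identity,

$$\mathbf Ef_if_{i+1}=m^2+c\sigma^2-(1-c)D,\qquad D=\sum_{j=2}^{k-2}\mu_j|\hat h_j|^2,\tag{10}$$

where
$$\mu_j=\frac{c-\cos2j\varphi}{1-c}=\frac{\sin(j-1)\varphi\,\sin(j+1)\varphi}{\sin^2\varphi}\ge1+2c .$$
The reciprocals telescope:
$$\sum_{j=2}^{k-2}\frac1{\mu_j}=\frac{\tan\varphi}2\sum_{j=2}^{k-2}\big(\cot(j-1)\varphi-\cot(j+1)\varphi\big)=\frac{3-\tan^2\varphi}2\le\frac32 .$$
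So, with $N=\sqrt{D/(1+2c)}$, we have $\|w\|_2\le N$ and $\|w\|_\infty\le\sqrt{3D/2}\le3N/\sqrt2$.

Since $k\ge5$, the first harmonic satisfies
$$\mathbf Ev^3=0,\qquad \|v\|_\infty\le\sqrt2\|v\|_2,\qquad \|v^2-\mathbf Ev^2\|_2=\|v\|_2^2/\sqrt2 .$$
Using also $\mathbf Ew=0$, we obtain
$$|\mathbf Eh^3|\le3|\mathbf Ev^2w|+3|\mathbf Evw^2|+|\mathbf Ew^3|\le\frac{3N}{\sqrt2}\big(\|v\|_2+\|w\|_2\big)^2\le3\sqrt2\,N\sigma^2 .$$
Hence $D\ge(1+2c)s^2/18\ge cs^2/6$. Now (8) follows from (9) and (10). ∎

**Remark 1.** Let $\phi>0$ and $\mathbf E\phi=1$. Put $\bar\phi_i=(\phi_{i-1}+\phi_i)/2$ and $f=\bar\phi^{1/r}$. Jensen's inequality and (8) give $\mathbf E\,\phi_i\ln(f_if_{i+1})\le\mathbf E\,\phi\ln\phi$, that is,
$$\mathbf E\,\bar\phi\ln\bar\phi\le\cos^2(\pi/k)\,\mathbf E\,\phi\ln\phi,\qquad k\ge4 .$$
The best constant in the corresponding inequality for variances is also $\cos^2(\pi/k)$. In the terminology of Bristiel and Caputo, the entropy constant of the $k$-cycle therefore equals its spectral gap for all $k\ge4$, as conjectured in [6, Section 1.4]. By [6, Remark 2.2], this implies the sharp logarithmic Sobolev inequality on cycles proved in [12], [19].

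For $k=3$ inequality (8) is false, as $f=(1,1,0)$ shows. The following corrected inequality will take its place.

**Lemma 2.** *Let $\eta_i>0$ for $i\in\mathbb Z_3$, and $\sum\eta_i=3$. Put $\delta_i=(\eta_{i+1}-\eta_{i+2})/3$, $C_i=1-\delta_i^2$ and $s=\frac16\sum(\eta_i-1)^2$. Then*

$$\Phi:=C_1C_2C_3\sum_i\frac{(\eta_{i+1}\eta_{i+2})^2}{C_i^3}\le3-2s^2.\tag{11}$$

**Proof.** Put $h_i=\eta_i-1$, $r=h_1h_2h_3$ and $\sigma=1-s\in(0,1]$. Then $h_i^3=3sh_i+r$ and $3\delta_i^2=4s-h_i^2$. Positivity of $\eta_1\eta_2\eta_3$ means that $r>3s-1=2-3\sigma$.

Using $\sum h_i^3=3r$ and $\sum h_i^5=15sr$, we get the identities

$$\Pi(\tau):=\prod_i(\tau-\delta_i^2)=\tau(\tau-s)^2-\Delta,\qquad \sum_i\frac{h_i}{\tau-\delta_i^2}=-\frac{r(\tau-s)}{\Pi(\tau)},\tag{12}$$

where $\Delta=(4s^3-r^2)/27\ge0$.

We claim that $\Delta\le\sigma^2/9$. For $s\le1/3$ this is clear. For $s>1/3$ it follows from $4s^3-(3s-1)^2=\sigma^2(4s-1)$. Hence
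$$\Pi:=\Pi(1)=C_1C_2C_3=\frac{\sigma^2}{1+\epsilon}\qquad\text{with }0\le\epsilon\le\tfrac18 .$$

Squaring the relation $\eta_{i+1}\eta_{i+2}=1-3s-h_i+h_i^2$ gives
$$(\eta_{i+1}\eta_{i+2})^2=9C_i^2-(3+6\sigma)C_i+1+s^2-2r-2h_i .$$
Let $S_j=\sum_iC_i^{-j}$, and let $Z$ be half the second derivative of $(\tau-s)/\Pi(\tau)$ at $\tau=1$. By (12), $\sum h_iC_i^{-3}=-rZ$. Thus

$$\Phi=\Pi\big[9S_1-(3+6\sigma)S_2+(1+s^2)S_3-2r(S_3-Z)\big].\tag{13}$$

From $\Pi'(1)=\sigma(2+\sigma)$ and $\Pi''(1)=2(1+2\sigma)$ we compute

$$\begin{aligned}
\Pi S_1&=\sigma(2+\sigma),\\
\Pi S_2&=2+\sigma^2+(2+\sigma)^2\epsilon,\\
\sigma\Pi S_3&=2+\sigma^3+(2+\sigma)(5+2\sigma+2\sigma^2)\epsilon+(2+\sigma)^3\epsilon^2,\\
\sigma\Pi(S_3-Z)&=s^2(1+\sigma)+(5+4\sigma+4\sigma^2+2\sigma^3)\epsilon+(1+\sigma)(2+\sigma)^2\epsilon^2 .
\end{aligned}$$

The last expression is nonnegative, so replacing the explicit factor $r$ in (13) by $2-3\sigma$ gives an upper bound. Collecting powers of $\epsilon$, we obtain
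$$\begin{aligned}
\Phi&\le3-s^2(3-\sigma^2)-\sigma(24+10\sigma-8\sigma^2-2\sigma^3)\epsilon+\sigma(6+\sigma)(2+\sigma)^2\epsilon^2\\
&\le3-2s^2-\sigma\epsilon(24-63\epsilon).
\end{aligned}$$
Since $\epsilon\le1/8$, this proves (11). ∎

We can now construct the storage function.

**Lemma 3.** *Let $\beta\le\sin^2(\pi/\ell)$. There exist a Lipschitz function $W$ with $\min_iy^i\le W(y)\le\max_iy^i$, and a lower semicontinuous function $d\ge0$ invariant under shifts along $\mathbf 1$, such that along every trajectory of (6)*

$$\frac d{dt}W(y(t))\le1-d(y(t))\qquad\text{a.e.}\tag{14}$$

*If $\beta<\sin^2(\pi/\ell)$, then $d(y)>0$ whenever $\operatorname{osc}y>0$.*

**Proof.** Let $q=1/(1-\beta)\in(1,\infty]$ be the exponent conjugate to $1/\beta$. For $2\le k\le\ell$ we have $q\le q_k:=1/\cos^2(\pi/k)$.

For each $k\le\ell$ we define a function $W_k$ of $y\in\mathbb R^k$, together with weights $\eta_i>0$, such that $\frac d{dt}W_k=\mathbf E\,\eta_i\dot y^i$ almost everywhere along Lipschitz curves. Put $\phi_i=\eta_ie^{y^{i+1}-y^i}$. Hölder's inequality then gives

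$$\frac d{dt}W_k(y)\le\|\phi\|_q\,\big\|\dot y^ie^{y^i-y^{i+1}}\big\|_{1/\beta}.\tag{15}$$

We shall show that $\|\phi\|_q\le1$, with strict inequality if $q<q_k$ and $y$ is nonconstant.

*The case $k\ne3$.* Put $z^i=e^{y^i}$ and $W_k=\ln\|z\|_2$. Then $\eta_i=(z^i)^2/\|z\|_2^2$ and $\phi_i=z^iz^{i+1}/\|z\|_2^2$. For $k=1,2$ we have $\phi_i\le1$. For $k\ge4$ we have $q_k=2/r$, and Theorem 1 applied to $f=z^{q_k}$ gives $\|\phi\|_{q_k}\le1$.

If $q<q_k$ and $\|\phi\|_q=1$, then $\phi\equiv1$. In that case $\mathbf E(z^i-z^{i+1})^2=0$, so $y$ is constant.

*The case $k=3$.* Let $\Theta(\delta)=\int_0^\delta\ln(1-\tau^2)\,d\tau$, an odd continuous function on $[-1,1]$. With $\delta_i$ as in Lemma 2, put
$$W_3(y)=\max_{\eta\ge0,\ \mathbf E\eta=1}\mathbf E\Big[\eta_iy^i-\frac12\eta_i\ln\eta_i-\frac34\Theta(\delta_i)\Big]-\mathrm{const},$$
where the constant makes $W_3(0)=0$. Wherever $y(t)$ and $W_3(y(t))$ are both differentiable, we have $\frac d{dt}W_3=\mathbf E\,\eta_i\dot y^i$ for any maximizer $\eta$.

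Every maximizer is interior. Indeed, move from a boundary point of the triangle towards $\mathbf 1$. The entropy term has initial slope $+\infty$. The term $\mathbf E\,\Theta(\delta_i)$ is smooth near any boundary point other than a vertex. On the segment from a vertex to $\mathbf 1$ it vanishes, because there the $\delta_i$ are $0$, $\delta$ and $-\delta$.

So at a maximizer the quantity $y^i-\frac12\ln\eta_i-\frac14\ln(C_{i+2}/C_{i+1})$ does not depend on $i$. Consequently
$$\phi_i^4=(\eta_i\eta_{i+1})^2\,\frac{C_iC_{i+1}}{C_{i+2}^2}.$$
Since $q_3=4$, Lemma 2 gives $\|\phi\|_q\le1$. Equality forces $\eta=\mathbf 1$, and then $y$ is constant.

*The whole network.* Let $\chi_k(y)=\|\phi\|_q$. For $k=3$ we take the largest value over all maximizers. The functions $\chi_k$ are upper semicontinuous and shift invariant. Each $W_k$ is nondecreasing, vanishes at $0$ and satisfies $W_k(y+t\mathbf 1)=W_k(y)+t$. Hence it is Lipschitz and lies between $\min y$ and $\max y$.

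By Lemma 1, $(b_{ij})$ is a convex combination of uniform distributions on the edges of simple cycles $\Gamma$. The weights $m_\Gamma$ are positive, and these cycles cover all edges of $G$. Put
$$W(y)=\sum_\Gamma m_\Gamma W_{|\Gamma|}(y|_\Gamma).$$
If $q<\infty$, then (15) and Hölder's inequality over $\Gamma$ give
$$\frac d{dt}W\le\Big(\sum_\Gamma m_\Gamma\,\chi_{|\Gamma|}(y|_\Gamma)^q\Big)^{1/q}L_0(y,\dot y)^\beta .$$
By (7), $L_0(y,\dot y)\le1$. We define $1-d(y)$ to be the first factor. If $q=\infty$, the same argument gives (14) with $d=0$.

If $\beta<\sin^2(\pi/\ell)$ and $d(y)=0$, then $y$ is constant on each $\Gamma$. By connectedness, $\operatorname{osc}y=0$. ∎

The last two lemmas hold for every $\alpha\in(0,1]$. They keep optimal trajectories away from the boundary of the orthant, uniformly in small $\rho$. Along a trajectory we write $M(t)=\max_iy^i(t)$. Put
$$K=\max_{(i,j)\in G}b_{ij}^{-\beta}\ge1,\qquad R(T)=\ln2+n\ln(2KT).$$

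**Lemma 4.** *Along every trajectory, $M(t)$ and $\operatorname{osc}y(t)$ increase at rate at most $K$. For $t\ge0$ and $T\ge1$,*

$$\min\big\{M(t+T)-M(t),\ \operatorname{osc}y(t+T)\big\}\le R(T).\tag{16}$$

**Proof.** By (7), $\dot z^i\le Kz^j$ for each edge $(i,j)$, where $z^i=e^{y^i}$. Every vertex has an outgoing edge and all coordinates are nondecreasing, so the first assertion follows. We also get
$$z^i(t+T)\le z^i(t)+KTz^j(t+T).$$
Iterate this along a simple path from the largest coordinate of $z(t+T)$ to the smallest. This yields
$$e^{M(t+T)}\le(2KT)^n\big(e^{M(t)}+\min_iz^i(t+T)\big),$$
which implies (16). ∎

Let $V$ be the value function of (6). Put $w(y)=\rho\big(V(y)-V(0)\big)$ and $\|g\|=\max_U|g|$.

**Lemma 5.** *The function $w$ is Lipschitz, and $\min_iy^i\le w(y)\le\max_iy^i$. There exist $\rho_1>0$ and $R_*$ such that, for $\rho\le\rho_1$, every optimal trajectory satisfies*

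$$\operatorname{osc}y(t)\le R_*,\qquad \frac d{dt}w(y(t))\ge\rho^2V(0)-\rho(R_*+\|g\|)\tag{17}$$

*for almost all sufficiently large $t$.*

**Proof.** For a fixed control the flow of (6) preserves order, so $w$ is nondecreasing. Also $w(y+t\mathbf 1)=w(y)+t$. This gives the first assertion. By the optimality principle, along an optimal pair

$$\frac d{dt}w(y)=\rho\big(\rho V(y)-\langle\gamma,y\rangle-g(u)\big)=\rho^2V(0)+\rho\big(w(y)-\langle\gamma,y\rangle-g(u)\big).\tag{18}$$

The trajectory generated by $\bar u$ from a point $y$ stays above both $y$ and $(\min_iy^i+t)\mathbf 1$. With $\gamma_*=\min\gamma_i$, this gives
$$\rho V(y)\ge\langle\gamma,y\rangle+\gamma_*/\rho-\|g\| .$$
So $\frac d{dt}w\ge\gamma_*/2$ along optimal trajectories, provided that $4\rho\|g\|\le\gamma_*$.

Fix $T\ge1$ with $R(T)<\gamma_*T/4$. Since $M\ge w$, some increment $M((j+1)T)-M(jT)$ exceeds $R(T)$. By (16), there is a time $t$ with $\operatorname{osc}y(t)\le R(T)$. At any such time,
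$$M(t+T)\ge w(y(t))+\gamma_*T/2\ge M(t)-R(T)+\gamma_*T/2>M(t)+R(T).$$
By (16) again, $\operatorname{osc}y(t+T)\le R(T)$. Induction and Lemma 4 give the first inequality in (17), with $R_*=R(T)+KT$. The second then follows from (18). ∎

## 3. The main result

We measure the distance between the rays through $x,\hat x>0$ by Hilbert's metric $d_H(x,\hat x)=\operatorname{osc}(\ln x-\ln\hat x)$. Recall that $\lambda$ is the highest rate of balanced growth.

**Theorem 2 (turnpike threshold).** *Let $G$ be a strongly connected directed graph on $n\ge2$ vertices whose longest simple cycle has length $\ell$.*

*1) Let (A1) and (A2) hold, and let $\alpha\le\kappa\sin^2(\pi/\ell)$. Then there is a constant $C$ such that every trajectory of (1) satisfies*

$$\|x(t)\|\le Ce^{\lambda t}\|x(0)\|,\qquad t\ge0.\tag{19}$$

*2) Let (A1) and (A2) hold, and let $\alpha<\kappa\sin^2(\pi/\ell)$. Then there is $\rho_0>0$, independent of $x_0$, with the following property. For each $\rho<\rho_0$ there exist $x_\rho>0$, $u_\rho\in U$ and $\lambda_\rho>0$ such that every optimal pair, from every initial state, satisfies*

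$$e^{-\lambda_\rho t}x_*(t)\to c\,x_\rho,\qquad u_*(t)\to u_\rho\qquad(t\to\infty)\tag{20}$$

*for some $c>0$. The convergence is exponential, after $u_*$ is modified on a null set. As $\rho\to0$, we have $\lambda_\rho\to\lambda$ and $d_H(x_\rho,\bar x)\to0$.*

*3) Let $\alpha>\sin^2(\pi/\ell)$. There is a nonempty open set of coefficients $(c_{ij})_{(i,j)\in G}$ for which the technology (4) with $\theta=1$, and hence $\kappa=1$, has the following property. For any $\gamma$ and $g$ there exist $\varepsilon,\rho_0>0$ such that, for $\rho<\rho_0$, every optimal trajectory from every initial state satisfies*

$$\liminf_{t\to\infty}\frac{\ln x_*^i(t)}t\ge\lambda+\varepsilon\quad\text{for all }i,\qquad \limsup_{t\to\infty}d_H(x_*(t),\hat x)\ge\varepsilon\quad\text{for all }\hat x>0.\tag{21}$$

**Proof.** We divide the argument into six steps.

*Step 1: assertion 1).* Fix $T\ge1$ with $R(T)\le T$. By Lemma 3,
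$$\min_iy^i(t)\le W(y(t))\le M(0)+t .$$
So by (16), for $t\ge T$, either $M(t)\le M(t-T)+T$ or $M(t)\le M(0)+t+T$. On $[0,T]$ we have $M(t)\le M(0)+KT$. By induction, $M(t)\le M(0)+t+KT$ for all $t$. In the original variables this is (19).

*Step 2: the second variation.* For $\nu\in\mathbb R$ and $\xi\in\mathbb C^n$, let $Q_\nu(\xi)$ be the Hessian of $L$ at $(0,\mathbf 1)$, regarded as a Hermitian form and evaluated at $(\xi,\mathrm i\nu\xi)$.

By (7), $L\ge1+(L_0-1)/\kappa$, with equality at $(0,\mathbf 1)$. Comparing Hessians gives

$$\kappa\beta^2Q_\nu(\xi)\ge\sum_{i,j}b_{ij}\big(|\mathrm i\nu\xi_i+\xi_i-\xi_j|^2-\beta\nu^2|\xi_i|^2\big).\tag{22}$$

Equality holds if $\kappa=1$ and $L=L_0$.

Decompose $(b_{ij})$ into cycles as in Lemma 3. On a cycle of length $k$ the form on the right is diagonal in the Fourier modes $\xi_j=e^{2\mathrm ij\vartheta}$, where $\vartheta\in\{0,\pi/k,\dots,(k-1)\pi/k\}$. Its value on such a mode is

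$$(\nu\cos\vartheta-2\sin\vartheta)^2+(\sin^2\vartheta-\beta)\nu^2.\tag{23}$$

If $\beta<\sin^2(\pi/\ell)$, this is nonnegative for $\vartheta=0$ and positive for the other modes. Hence, under the hypothesis of 2),

$$Q_\nu(\xi)>0\qquad\text{for all }\nu\in\mathbb R\text{ and all }\xi\notin\mathbb C\mathbf 1.\tag{24}$$

*Step 3: optimal trajectories approach the ray.* In Steps 3–5 we assume the hypothesis of 2), so that $\alpha<1$.

Put $\Lambda=W-w$, so that $|\Lambda(y)|\le\operatorname{osc}y$. The control $\bar u$ shows that $\rho^2V(0)\ge1-\rho\|g\|$. By (14) and (17), along an optimal trajectory and for large $t$,
$$\dot\Lambda\le-d(y)+\rho B,\qquad B=R_*+2\|g\| .$$

For $0<\delta\le R_*$ let $d_\delta>0$ be the minimum of $d$ on $\{\delta\le\operatorname{osc}y\le R_*\}$. Given a small $\varepsilon>0$, choose $\delta<\min\{\varepsilon,\varepsilon d_\varepsilon/(4K)\}$. Let $\rho\le\rho_1$ and $\rho B\le d_\delta/2$. Then, for large $t$, we have $\dot\Lambda\le-d(y)/2$ whenever $\operatorname{osc}y\ge\delta$.

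Since $\Lambda$ stays bounded, there are arbitrarily late times with $\operatorname{osc}y\le\delta$. Over a subsequent excursion above the level $\delta$, the function $\Lambda$ falls by at most $2\delta$. An excursion reaching $2\varepsilon$ would spend time at least $\varepsilon/K$ above the level $\varepsilon$, by Lemma 4. Then $\Lambda$ would fall by at least $\varepsilon d_\varepsilon/(2K)>2\delta$, which is impossible. Thus, for all small $\rho$ and all optimal trajectories,

$$\limsup_{t\to\infty}\operatorname{osc}y(t)\le2\varepsilon.\tag{25}$$

*Step 4: the adjoint variables.* Let $\psi\ge0$ be the adjoint function provided by [2], and put $\eta_i=\rho e^{\rho t}\psi_iz^i\ge0$. The maximum principle takes the form

$$\dot\eta=\rho(\eta-\gamma)-\frac{\partial}{\partial y}\sum_i\eta_iu^ia_i(y)^{-\alpha},\qquad u\in\operatorname*{argmax}_{u'\in U}\Big\{\sum_i\eta_iu'^{\,i}a_i(y)^{-\alpha}+\rho g(u')\Big\}.\tag{26}$$

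By shift invariance of the $a_i$, the sum $S=\sum\eta_i$ satisfies $\dot S=\rho(S-1)$. The maximized Hamiltonian tends to zero and is at least its value at $\bar u$. Since $\operatorname{osc}y$ is bounded and $y=O(t)$, this gives $e^{-\rho t}S\to0$. Hence $S\equiv1$.

From now on we regard $y$ modulo $\mathbb R\mathbf 1$, and $\eta$ as a point of the plane $\sum\eta_i=1$. Let $\mathcal N$ be any neighbourhood of $(0,\bar s)$. We claim that, for all small $\rho$, every such pair $(y,\eta)$ eventually stays in $\mathcal N$.

Otherwise, by (25) and time translation, there are $\rho_k\to0$ and solutions of (6), (26) on $[0,1]$ such that $\operatorname{osc}y_k\to0$ uniformly, while $\eta^{(k)}(0)$ stays away from $\bar s$. The functions $\eta^{(k)}$ are bounded and equi-Lipschitz, so a subsequence converges uniformly to some $\eta$.

By the maximum condition, $\dot y_k(t)$ converges boundedly almost everywhere to the unique maximizer of $\langle\eta(t),v\rangle$ over $\{v\ge0:L(0,v)\le1\}$. This maximizer is a positive multiple of the vector with coordinates $(\eta_i(t)/\bar s_i)^{1/(p-1)}$. Since $\operatorname{osc}y_k\to0$, these coordinates are equal. So $\eta\equiv\bar s$, a contradiction.

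*Step 5: hyperbolicity.* At $(y,\eta,\rho)=(0,\bar s,0)$ the maximum in (26) is attained only at $\bar u$. Near this point the boundary of $U$ is smooth and has positive curvature. By the implicit function theorem, for nearby $(y,\eta,\rho)$ the maximizer is unique and of class $C^1$. Thus (6), (26) is locally an autonomous system which is $C^1$ jointly in $(y,\eta,\rho)$.

For $\rho=0$, with $v=\dot y$, this system can be written as

$$L(y,v)=1,\qquad\eta=\mu L_v(y,v),\qquad\dot\eta=\mu L_y(y,v),\qquad\mu=\alpha\langle\eta,v\rangle.\tag{27}$$

The point $(0,\bar s)$ is an equilibrium. At this point $v=\mathbf 1$, $\mu=\alpha$, $L_y=0$ and $L_v=p\bar s$.

Suppose that the linearized system has a solution $(\xi,\zeta)e^{\mathrm i\nu t}$ with real $\nu$. Here $\sum\zeta_i=0$, and we choose the representative of $\xi$ with $\sum\bar s_i\xi_i=0$. Let $\omega e^{\mathrm i\nu t}$ be the variation of $v$. The first equation in (27) gives $\sum\bar s_i\omega_i=0$. Hence $\omega=\mathrm i\nu\xi$, and the variation of $\mu$ is zero. The remaining equations give
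$$p\zeta=L_{vy}\xi+L_{vv}\omega,\qquad \mathrm i\nu p\zeta=L_{yy}\xi+L_{yv}\omega .$$
Therefore
$$Q_\nu(\xi)=\sum_i\big(\bar\xi_i\,\mathrm i\nu p\zeta_i+\bar\omega_i\,p\zeta_i\big)=0 .$$
By (24), $\xi=0$, and then $\zeta=0$. So the equilibrium is hyperbolic.

By the stable manifold theorem with a parameter, there is a neighbourhood $\mathcal N$ of $(0,\bar s)$ with two properties for all small $\rho$. It contains exactly one equilibrium, which tends to $(0,\bar s)$ as $\rho\to0$. Every solution which eventually stays in $\mathcal N$ converges to this equilibrium exponentially.

By Step 4 this applies to every optimal trajectory. At the equilibrium $\dot y=\mu_\rho\mathbf 1$, where $\mu_\rho\to1$ as $\rho\to0$. So $u(t)$ and $y(t)-\mu_\rho t\mathbf 1$ converge exponentially. This proves 2), with $\lambda_\rho=\mu_\rho\lambda$.

*Step 6: assertion 3).* We first show that (21) holds for any technology satisfying (A1), (A2) and

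$$Q_\nu(\xi)<0\qquad\text{for some }\nu\ne0\text{ and some }\xi.\tag{28}$$

For small $\epsilon>0$, consider the increasing curve
$$y(\tau)=\tau\mathbf 1+\epsilon\operatorname{Re}(\xi e^{\mathrm i\nu\tau}).$$
The mean of $L(y,y')$ over a period equals $1+\epsilon^2Q_\nu(\xi)/4+o(\epsilon^2)<1$. By Jensen's inequality the mean of $L^\alpha$ is also less than $1$. Denote it by $1/\mu_1$.

In the time variable defined by $dt=L(y,y')^\alpha d\tau$, the curve satisfies $L(y,\dot y)=1$. So it is a trajectory, and $y(t)=\mu_1t\mathbf 1+O(1)$ with $\mu_1>1$. Shift it along $\mathbf 1$ so that it starts below $0$. Monotonicity of $V$ then gives $\rho^2V(0)\ge\mu_1-O(\rho)$.

Fix $\mu_2\in(1,\mu_1)$. By Lemma 5, for small $\rho$ every optimal trajectory satisfies
$$\liminf_{t\to\infty}y^i(t)/t\ge\mu_2\qquad\text{for all }i .$$

Suppose that $\operatorname{osc}(y(t)-\hat y)\le\delta$ for some $\hat y$ and all large $t$. Monotonicity and homogeneity of $F_i$ give $a_i(y(t))\ge e^{-p\delta}a_i(\hat y)$. Average the inequality $L(y,\dot y)\le1$ over time and apply Jensen's inequality. We obtain
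$$1\ge e^{-p\delta}\mu_2^p\sum_ia_i(\hat y)\ge e^{-p\delta}\mu_2^p,$$
so $\delta\ge\ln\mu_2$. This proves both parts of (21).

It remains to realize (28) on $G$. Since $1\ge\alpha>\sin^2(\pi/\ell)$, we have $\ell\ge3$. Let $b^\Gamma$ be the uniform distribution on the edges of a cycle $\Gamma$ of length $\ell$. Let $b'$ be a circulation of mass one which is positive exactly on the edges of $G$. In (4) take $\theta=1$ and
$$c_{ij}=(1-\delta)b^\Gamma_{ij}+\delta b'_{ij},\qquad 0<\delta<1 .$$
Then $A(x)=\sum c_{ij}x^i/x^j$ is minimal at $\bar x=\mathbf 1$. Moreover $b_{ij}=c_{ij}$ and $L=L_0$, so (22) is an equality.

Let $\xi$ equal $e^{2\pi\mathrm ij/\ell}$ at the $j$-th vertex of $\Gamma$ and zero elsewhere, and let $\nu=2\tan(\pi/\ell)$. By (23),
$$\alpha^2Q_\nu(\xi)\to\big(\sin^2(\pi/\ell)-\alpha\big)\nu^2<0\qquad\text{as }\delta\to0 .$$
So (28) holds for small $\delta$. By Lemma 1 the minimizing ray of $A$ is unique, and therefore depends continuously on the positive coefficients $c_{ij}$. So does $Q_\nu(\xi)$. Hence (28) holds on an open set of coefficients. ∎

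**Remark 2.** Persistent cycles can also be optimal in concave growth models [5]. Under the curvature assumptions of [8], [17], they disappear when the discount rate is small enough. The oscillations in assertion 3) keep an amplitude bounded away from zero as $\rho\to0$, and they raise the growth rate of every sector above that of every balanced path.

**Corollary 1.** *Estimate (19) holds for all $n$-sector technologies satisfying (A1) and (A2) with $\kappa=1$ if and only if $\alpha\le\sin^2(\pi/n)$. For quadratic research costs, that is $\alpha=1/2$, this means $n\le4$.*

**Proof.** We always have $\ell\le n$, and equality is possible. Apply assertions 1) and 3). ∎

For $\alpha=1$ the answer can be given for each individual technology.

**Corollary 2.** *Let $\alpha=1$, and let (A1) and (A2) hold with $\kappa=1$. If the matrix $(b_{ij})$ is symmetric, then (19) holds. Otherwise (21) holds for some $\varepsilon>0$, all small $\rho$ and all optimal trajectories.*

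**Proof.** Lemma 3 and Step 1 use only the lengths of the cycles in one decomposition of $(b_{ij})$. A symmetric circulation decomposes into loops and cycles of length two, and $\sin^2(\pi/2)=1$. This gives the first assertion.

For $\alpha=1$ the function $L$ is linear in $v$, and
$$Q_\nu(\xi)=Q_0(\xi)-2\nu\operatorname{Im}\sum_{i,j}b_{ij}\bar\xi_i\xi_j .$$
If $b_{ij}\ne b_{ji}$, take $\xi_i=1$, $\xi_j=\mathrm i$ and all other coordinates zero. Then (28) holds for a large $\nu$ of suitable sign, and Step 6 applies. ∎

We finish with the simplest network.

**Example.** Let $F_i(x)=x^{i+1}$, $i\in\mathbb Z_n$. Here $\kappa=1$, $\ell=n$ and $\lambda=n^{-\alpha}$. In the variables $z^i=(x^i)^\alpha$, system (1) is bilinear:
$$\dot z^i=\alpha u^iz^{i+1}.$$
By Steps 1 and 6, a constant control gives the highest growth rate exactly when $\alpha\le\sin^2(\pi/n)$.

The gain from unbalanced growth can be large. Give all researchers to the sectors $n,n-1,\dots,1,n,\dots$ in turn, each time for a period $e/\alpha$. At the end of its turn, sector $i$ has $z^i\ge e\,z^{i+1}$. So $x$ grows at rate at least $1/e$ for every $n$, whereas the best balanced rate $n^{-\alpha}$ tends to zero as $n\to\infty$.

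Now take $\gamma_i=1$, $g=0$ and $x_0=\mathbf 1$. The balanced pair
$$x(t)=e^{\lambda t}\mathbf 1,\qquad u(t)=\lambda\mathbf 1,\qquad\text{with}\quad\psi(t)=\rho^{-1}e^{-(\rho+\lambda)t}\mathbf 1,$$
satisfies all conditions of the maximum principle of [2], for every $\alpha$ and $\rho$. It also satisfies both transversality conditions, $\psi(t)\to0$ and $\langle x(t),\psi(t)\rangle\to0$. Yet for $\alpha>\sin^2(\pi/n)$ and small $\rho$ this pair is not optimal, and neither is any pair whose trajectory converges to a ray.
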